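\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
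\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\setlist[enumerate,1]{label={(\roman*)}}

\title{The Banach spaces that admit a uniformly metastable\\ fixed point iteration with prescribed convex coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider all iterations that are built from evaluations of nonexpansive self-mappings of a bounded closed convex set and from convex combinations with coefficients fixed in advance. We prove that a real Banach space admits such an iteration approximating fixed points with a uniform rate of metastability if and only if it is finite-dimensional or uniformly smooth. In both cases an instance of the Tikhonov-Mann iteration has such a rate. For common fixed points of arbitrary countable families, exactly one condition has to be added, namely uniform convexity. Necessity rests on the fact that no iteration of this kind converges strongly to a fixed point for all nonexpansive mappings both in Hilbert space and in a given nonsmooth normed plane. Sufficiency rests on a primitive recursive rate of metastability for Reich's theorem in uniformly smooth spaces, which answers a question of Kohlenbach and Sipo\c{s}.
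\end{abstract}

\section{Introduction}

Cheval \cite{Che23,Che24}, extending a Hilbert space method of Bo\c{t} and Meier \cite{BotMei21}, studied the \emph{Tikhonov-Mann iteration}
\begin{align}
x_{n+1} = (1-\lambda_n)u_n + \lambda_n T_n u_n, \qquad u_n = (1-\beta_n)u + \beta_n x_n, \label{eq:tm}
\end{align}
where the mappings $T_n$ are nonexpansive, $u$ is a given point and $\lambda_n,\beta_n \in [0,1]$. The formula makes sense in any $W$-hyperbolic space \cite{Koh05}, that is, in a metric space equipped with an abstract convex combination that obeys the usual metric inequalities. Convex subsets of normed spaces and CAT(0) spaces are of this kind. Under conditions on the parameters and on the family, \eqref{eq:tm} has rates of asymptotic regularity in all $W$-hyperbolic spaces. Rates of \emph{metastability} \cite{Tao07}, the finitary form of strong convergence, were obtained in \cite{Che24} for CAT(0) spaces only. This leaves two questions: how much geometry does metastability need, and could a better iteration do with less?

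We answer both questions for Banach spaces. A \emph{scheme} is any iteration that can be written in the language of $W$-hyperbolic spaces: each $x_n$ is obtained from $x_0$ by finitely many evaluations of the mappings and convex combinations, according to a formula fixed in advance. There is no restriction on the memory, on the number of evaluations, or on how the formula changes with $n$. A scheme is \emph{uniformly metastable} in a space if it approximates fixed points there with a rate of metastability that is the same for all starting points and all nonexpansive self-mappings of closed convex sets of diameter at most $1$. Our results are the following.
\begin{enumerate}
\item No scheme converges strongly to a fixed point for all nonexpansive mappings both in $\ell^2$ and in a given nonsmooth normed plane (Theorem~\ref{thm:incompatible}). Each of the two spaces alone admits such a scheme.
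\item A Banach space admits a uniformly metastable scheme if and only if it is finite-dimensional or uniformly smooth. Whenever some scheme is uniformly metastable, so is one of two fixed instances of \eqref{eq:tm} (Theorem~\ref{thm:single}).
\item A Banach space admits a scheme that is uniformly metastable for all countable families with a common fixed point if and only if it satisfies the condition in (ii) and is uniformly convex (Theorem~\ref{thm:families}).
\end{enumerate}
Iterations with negative coefficients, and iterations whose coefficients depend on computed distances, are not schemes, and we make no claim about them.

Countable families are the main tool for (i), even though that statement concerns a single mapping. They allow us to choose the later mappings after seeing what the scheme does with the earlier ones. We show that a scheme either retains a definite proportion of its intermediate results or forgets them. In the first case it diverges in Hilbert space, and in the second it fails in every nonsmooth plane.

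The convergence theorems behind (ii) are due to Ishikawa \cite{Ish76} in finite dimension, and to Reich \cite{Rei80} and Shioji and Takahashi \cite{ShiTak97} in uniformly smooth spaces. The closest quantitative work is that of Kohlenbach and Sipo\c{s} \cite{KohSip21} (see also \cite{Sip24}). They extracted a rate of metastability for Reich's theorem under the additional assumption of uniform convexity. Their rate lies in the fragment $T_1$ of G\"odel's system $T$, and they asked whether a primitive recursive one exists. Theorem~\ref{thm:reich} provides one, without uniform convexity, and Theorem~\ref{thm:tm} derives from it a rate for \eqref{eq:tm}. Related iterations are treated in \cite{DumLeu26} (metastability in Hilbert spaces) and in \cite{LeuPin23} (asymptotic regularity in uniformly convex $W$-hyperbolic spaces).

The published counterexamples to strong convergence that we know of concern particular iterations; see Genel and Lindenstrauss \cite{GenLin75}, Hundal \cite{Hun04} and, recently, Bauschke and Tung \cite{BauTun26}. We borrow from these the idea of a slow rotation along a weakly null curve. Oscillation across scales in a normed plane goes back to Kohlberg and Neyman \cite{KohNey81}, and random walks were associated with Mann's iteration in \cite{BaiBru96,CSV14}.

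\section{Preliminaries}

All Banach spaces are real and nonzero. We use the quantitative notions of \cite{Che24}. A rate of convergence for $a_n \to a$ is a function $\eta$ with $\abs{a_n-a} \le \frac{1}{k+1}$ for $n \ge \eta(k)$. A rate of $T$-asymptotic regularity is a rate of convergence for $\norm{x_n-Tx_n} \to 0$. A rate of divergence for $\sum a_n$ is a function $\sigma$ with $\sum_{i \le \sigma(n)} a_i \ge n$. Finally, $\mu : \N \times \N^\N \to \N$ is a rate of metastability for $(x_n)$ if
\begin{align}
\forall k \in \N\ \forall f \in \N^\N\ \exists N \le \mu(k,f)\ \forall n,n' \in [N,f(N)] \left(\norm{x_n-x_{n'}} \le \frac{1}{k+1}\right). \label{eq:meta}
\end{align}

\begin{definition}
\emph{Terms} are generated from a variable $\sfx$ by two rules. If $\sfs$ is a term and $i \in \N$, then $\sfT_i\sfs$ is a term, called a \emph{call of index $i$}. If $\sfs,\sfs'$ are terms and $\lambda \in [0,1]$, then $(1-\lambda)\sfs+\lambda\sfs'$ is a term. A \emph{scheme} is a sequence $(\sft_n)$ of terms.
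\end{definition}

Given a convex set $C$, a family $(T_i : C \to C)$ and $x_0 \in C$, every term $\sfs$ has a value $v(\sfs) \in C$, and a scheme generates the sequence $x_n = v(\sft_n)$. A single mapping $T$ is identified with the constant family $T_i = T$. An iteration with anchor points, such as \eqref{eq:tm}, becomes a scheme when the anchors are set equal to $x_0$.

\begin{definition}
Let $X$ be a Banach space.
\begin{enumerate}
\item A scheme \emph{converges in $X$} if, for every bounded closed convex $C \subseteq X$, every nonexpansive $T : C \to C$ with a fixed point and every $x_0 \in C$, the sequence $(x_n)$ converges in norm to a fixed point of $T$.
\item A scheme is \emph{uniformly metastable for families in $X$} if there is a function $\mu$ with the following property. For every closed convex $C \subseteq X$ with $\diam C \le 1$, every family of nonexpansive $T_i : C \to C$ with a common fixed point and every $x_0 \in C$, statement \eqref{eq:meta} holds, and $N$ can be chosen so that also $\norm{x_n-T_ix_n} \le \frac{1}{k+1}$ for all $n \in [N,f(N)]$ and $i \le k$.
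\item A scheme is \emph{uniformly metastable in $X$} if (ii) holds for constant families.
\end{enumerate}
\end{definition}

By rescaling, a uniformly metastable scheme converges. The next lemma passes from single mappings to families by a device of Bruck \cite{Bru73}.

\begin{lemma}\label{lem:subst}
For every scheme $(\sft_n)$ there is a scheme $(\sft'_n)$ with the following property. Let $(T_i)$ be nonexpansive self-mappings of a bounded closed convex subset $C$ of a Banach space. Starting from the same point, let $(\sft'_n)$ generate $(x'_n)$ from $(T_i)$, and let $(\sft_n)$ generate $(x_n)$ from the single mapping $T = \sum_{i \ge 0} 2^{-i-1}T_i$. Then $\norm{x'_n-x_n} \le 2^{-n}\diam C$.
\end{lemma}
\begin{proof}
The mapping $S_q = 2^{-q}\mathrm{Id} + \sum_{i<q} 2^{-i-1}T_i$ is given by a term, and $\norm{S_qx-Tx} \le 2^{-q}\diam C$. If the calls in a term are nested to depth $h$, then using $S_q$ instead of $T$ in every call changes the value by at most $h2^{-q}\diam C$, by induction on the term. Make this substitution in $\sft_n$, with $q$ large enough.
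\end{proof}

We will need the following known rates of asymptotic regularity.

\begin{proposition}\label{prop:ar}
Let $C$ be a convex subset of a normed space with $\diam C \le 1$, and let $T : C \to C$ be nonexpansive with a fixed point. Let $(x_n)$ be given by \eqref{eq:tm} with $T_n = T$, $u = x_0$ and $\lambda_n = \frac12$.
\begin{enumerate}
\item If $\beta_n = 1$, then $\norm{x_n-Tx_n} \le 2/\sqrt{\pi n}$ for $n \ge 1$ \cite{BaiBru96,CSV14}.
\item If $\beta_n = 1-\frac{1}{n+2}$, then $(x_n)$ has a rate of $T$-asymptotic regularity that does not depend on the space, $C$, $T$ or $x_0$ \cite{CheLeu22}, \cite[Theorem~3.1]{Che24}.
\end{enumerate}
\end{proposition}

A Banach space $Y$ is \emph{finitely representable} in $X$ if, for every finite-dimensional subspace $Y_0 \subseteq Y$ and every $\alpha>0$, there is a linear $U : Y_0 \to X$ with $\norm{y} \le \norm{Uy} \le (1+\alpha)\norm{y}$. By Dvoretzky's theorem \cite{Dvo61}, $\ell^2$ is finitely representable in every infinite-dimensional Banach space.

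The space $X$ is \emph{smooth} if every $x \ne 0$ has only one norming functional, that is, one $\phi \in X^*$ with $\norm{\phi}=1$ and $\phi(x)=\norm{x}$. It is \emph{uniformly smooth} with modulus $\tau : (0,1] \to (0,1]$ if
\begin{align}
\norm{h} \le \tau(\epsilon)\norm{x} \quad\Longrightarrow\quad \norm{x+h}+\norm{x-h} \le 2\norm{x}+\epsilon\norm{h}. \label{eq:smooth}
\end{align}
In that case, put $\Delta(\epsilon) = \frac{\epsilon}{4}\tau(\frac{\epsilon}{2})$. For $\phi,\psi$ in the unit ball of $X^*$ we have
\begin{align}
\norm{\phi-\psi} \ge \epsilon \quad\Longrightarrow\quad \norm{\phi+\psi} \le 2-2\Delta(\epsilon). \label{eq:dual}
\end{align}
This follows from $(\phi+\psi)(x)+(\phi-\psi)(h) \le \norm{x+h}+\norm{x-h}$ by taking the supremum over $\norm{x}=1$ and $\norm{h}=\tau(\epsilon/2)$. We define three constants depending only on $\tau$:
\begin{align}
c = \tfrac19\Delta(\tfrac23), \qquad J = \min\set{j \in \N \mid (1-\Delta(\tfrac c2))^j \le c}, \qquad Q = 3 \cdot 2^J. \label{eq:constants}
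\end{align}
The next lemma gives finite forms of normal structure \cite{Tur82} and of James's criterion for superreflexivity \cite{Jam72}.

\begin{lemma}\label{lem:geometry}
Let $X$ be uniformly smooth, and let $z_0,\dots,z_n \in X$ have mutual distances at most $D$.
\begin{enumerate}
\item If $z = \sum_i \alpha_iz_i$ is a convex combination, then $\sum_i \alpha_i\norm{z_i-z} \le (1-3c)D$.
\item If $n = 2^J$, then for some $k<n$ the distance between $\co\set{z_0,\dots,z_k}$ and $\co\set{z_{k+1},\dots,z_n}$ is at most $cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\psi_1,\psi_2,\psi_3$ be functionals of norm one. Since $2\psi_1 = (\psi_1+\psi_2)+(\psi_1+\psi_3)-(\psi_2+\psi_3)$, one of the three sums has norm at least $\frac23$. By \eqref{eq:dual}, the corresponding difference has norm at most $2-18c$. Hence $\sum_{i<j}\norm{\psi_i-\psi_j} \le 6-18c$.

Choose $\phi_i$ of norm one with $\phi_i(z_i-z) = \norm{z_i-z}$. Averaging the last inequality over triples gives $\sum_{i,j}\alpha_i\alpha_j\norm{\phi_i-\phi_j} \le 2-6c$. Therefore
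\begin{align*}
\sum_i \alpha_i\norm{z_i-z} = \frac12\sum_{i,j}\alpha_i\alpha_j(\phi_i-\phi_j)(z_i-z_j) \le (1-3c)D.
\end{align*}

(ii) For $k<l$, let $\kappa(k,l)$ be the distance between $\co\set{z_i \mid i \le k}$ and $\co\set{z_j \mid j \ge l}$. Suppose that $k<l<m$ and $\kappa(k,l),\kappa(l,m) \ge \kappa > cD$. We claim that $\kappa(k,m) \ge \kappa/(1-\Delta(c/2))$.

By the Hahn--Banach theorem there are $\phi,\psi$ of norm one such that $\phi(z_j-z_i) \ge \kappa$ for $i \le k$, $j \ge l$, and $\psi(z_j-z_i) \ge \kappa$ for $i \le l$, $j \ge m$. If $\norm{\phi-\psi} \ge c/2$, the claim follows by testing with $(\phi+\psi)/2$ and using \eqref{eq:dual}. Otherwise, for $i \le k$ and $j \ge m$,
\begin{align*}
\phi(z_j-z_i) \ge \psi(z_j-z_l)-\tfrac12cD+\phi(z_l-z_i) \ge \tfrac32\kappa,
\end{align*}
and the claim follows because $\Delta(c/2) \le \frac14$.

If $\kappa(k,k+1)>cD$ for all $k$, then $J$ applications of the claim give $\kappa(0,2^J)>D$, which is impossible.
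\end{proof}

\section{Main results}

We begin with the negative results. To a term $\sft$ we associate a \emph{random path} $Y_0=\sft,Y_1,Y_2,\dots$, which is a Markov chain on terms. From $(1-\lambda)\sfs+\lambda\sfs'$ it moves to $\sfs$ with probability $1-\lambda$ and to $\sfs'$ with probability $\lambda$. From $\sfT_i\sfs$ it moves to $\sfs$, and once at $\sfx$ it stays there. Thus the path runs backwards through the computation. Its law $\PP_{\sft}$ is finitely supported. In a normed space, $v(Y_k)-v(Y_{k+1})$ has conditional mean zero unless $Y_k$ is a call.

Let $I_k$ be the largest index of a call among $Y_k,Y_{k+1},\dots$, with $I_k=-1$ if there is none. The sequence $(I_k)$ is nonincreasing. For $L \in \N$ put
\begin{align*}
q_L(\sfs) = \PP_{\sfs}(I_0<L), \qquad\text{so that}\qquad \PP_{\sft}(I_k<L \mid Y_0,\dots,Y_k) = q_L(Y_k).
\end{align*}
For $\delta \in (0,1]$, an \emph{$(L,L',\delta)$-checkpoint} is a call $\sfs$ of index at least $L$ with $q_{L'}(\sfs) \ge \delta$. Its index is then less than $L'$. Let $\cE_\delta(L,L')$ be the event that, for some $k$, $Y_k$ is an $(L,L',\delta)$-checkpoint and $I_k<L'$. This event decreases with $L$ and increases with $L'$.

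Now fix a scheme $(\sft_n)$ and a free ultrafilter $\mathcal U$ on $\N$. Then $\PP^* = \lim_{\mathcal U}\PP_{\sft_n}$ is a finitely additive probability on sets of paths. Define
\begin{align*}
p_\delta(L) = \sup_{L'} \PP^*(\cE_\delta(L,L')).
\end{align*}
We call the scheme \emph{retentive} if there is $\delta \in (0,1]$ such that $p_\delta(L)>\delta$ for all $L$. Otherwise we call it \emph{forgetful}. In the latter case, for every $\delta$ we have $p_\delta(L) \le \delta$ for all large $L$.

\begin{proposition}\label{prop:plane}
Let the scheme be forgetful and let $E$ be a normed plane that is not smooth. There are a triangle $C \subseteq E$ containing $0$, nonexpansive mappings $T_i : C \to C$ fixing $0$, and $x_0 \in C$, such that $(x_n)$ does not converge to a fixed point of $\sum_i 2^{-i-1}T_i$.
\end{proposition}
\begin{proof}
Let $\phi_+ \ne \phi_-$ be norming functionals of the same unit vector. In the coordinates $a = (\phi_+-\phi_-)/2$ and $b = (\phi_++\phi_-)/2$, we have $\norm{(0,1)}=1$ and $\abs{b \pm a} \le \norm{(a,b)}$. Put
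\begin{align*}
C = \set{(a,b) \mid a \ge 0,\ a+\abs{b} \le 1}, \qquad x_0=(1,0),
\end{align*}
and, for $j \ge 1$,
\begin{align*}
S_j(a,b) = \left(a-(a-2^{-j})_+,\ b+(-1)^j(a-2^{-j})_+\right).
\end{align*}
On the half-plane $a \le 2^{-j}$ this is the identity. On the half-plane $a \ge 2^{-j}$ it is affine, with linear part $(a,b) \mapsto (0,b \pm a)$ of norm one. Hence $S_j$ is nonexpansive. It maps $C$ into $C$ and fixes $0$.

Let $\delta_j = 2^{-j-3}$. We choose increasing sequences $(L_m)$ and $(n_m)$, $m \ge 1$, in the order $L_1,n_1,L_2,n_2,\dots$. Take $L_m$ with $p_{\delta_m}(L_m) \le \delta_m$ and, if $m>1$, larger than every index in $\sft_{n_{m-1}}$. Then take $n_m$ such that
\begin{align}
\PP_{\sft_{n_m}}\big(\cE_{\delta_j}(L_j,L_m)\big) \le 2\delta_j \quad\text{for all } j<m. \label{eq:forget}
\end{align}
Let $T_i$ be the identity for $i<L_1$, and let $T_i=S_j$ for $L_j \le i<L_{j+1}$. In the second case we say that a call of index $i$ has \emph{level} $j$.

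Write $v(\sfs)=(a(\sfs),b(\sfs))$. For all terms $\sfs$ and all $j$,
\begin{align}
(a(\sfs)-2^{-j})_+ \le q_{L_j}(\sfs). \label{eq:fuel}
\end{align}
Indeed, this holds for $\sfx$ and is preserved by convex combinations. A call of index less than $L_j$ does not increase $a$ and leaves $q_{L_j}$ unchanged. After any other call we have $a \le 2^{-j}$.

Fix $m$ and consider the path of $\sft_{n_m}$. All levels occurring in it are at most $m$. Let $D_j$ be the expected sum of $(a(Y_{k+1})-2^{-j})_+$ over those $k$ for which $Y_k$ is a call of level $j$. Taking expectations in $v(Y_0)-x_0 = \sum_k (v(Y_k)-v(Y_{k+1}))$ gives
\begin{align}
a(\sft_{n_m}) = 1-\sum_{j \le m} D_j, \qquad b(\sft_{n_m}) = \sum_{j \le m} (-1)^jD_j. \label{eq:balance}
\end{align}
Let $j<m$, and let $Y_k$ be a call of level $j$ with $a(Y_{k+1})>2^{-j}$. By \eqref{eq:fuel} for $m$,
\begin{align*}
q_{L_m}(Y_k) = q_{L_m}(Y_{k+1}) \ge 2^{-j}-2^{-m} \ge \delta_j,
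\end{align*}
so $Y_k$ is an $(L_j,L_m,\delta_j)$-checkpoint. By \eqref{eq:fuel} for $j$, its contribution to the sum is at most $q_{L_j}(Y_{k+1})$, the conditional probability that $I_{k+1}<L_j$. Thus
\begin{align*}
D_j \le \sum_k \PP_{\sft_{n_m}}\big(Y_k \text{ is an $(L_j,L_m,\delta_j)$-checkpoint and } I_{k+1}<L_j\big).
\end{align*}
In the $k$th event, $Y_k$ is the last call of index at least $L_j$. So these events are disjoint and contained in $\cE_{\delta_j}(L_j,L_m)$. By \eqref{eq:forget}, $\sum_{j<m}D_j \le \frac14$, and \eqref{eq:balance} yields
\begin{align*}
(-1)^m b(\sft_{n_m}) \ge 1-a(\sft_{n_m})-2\sum_{j<m}D_j \ge \frac12-a(\sft_{n_m}).
\end{align*}
Hence $(x_n)$ cannot converge to a point with $a=0$. On the other hand, $\sum_i 2^{-i-1}T_i$ strictly decreases the first coordinate of every point with $a>0$.
\end{proof}

For retentive schemes we need a counting lemma. For $i \ge L$, let $\cG_\delta(L,i)$ be the event that there is $k$ with $q_L(Y_k) \ge \delta$ and $I_k=i$.

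\begin{lemma}\label{lem:count}
For all $L$ and $\delta$, we have $\sum_{i \ge L}\PP^*(\cG_\delta(L,i)) \le 1/\delta$.
\end{lemma}
\begin{proof}
It suffices to prove this for each $\PP_{\sft}$. Say that an \emph{attempt} begins at the first time $k$ with $q_L(Y_k) \ge \delta$ and ends at the next call of index at least $L$, if there is one. The next attempt begins at the first later time with $q_L(Y_k) \ge \delta$, and so on. Each attempt lasts forever with conditional probability at least $\delta$, so the expected number of attempts is at most $1/\delta$.

Every $k$ with $q_L(Y_k) \ge \delta$ lies in an attempt. If moreover $I_k \ge L$, then $I_k$ equals the value of $I$ at the end of that attempt. So the number of $i \ge L$ for which $\cG_\delta(L,i)$ occurs is at most the number of attempts.
\end{proof}

\begin{proposition}\label{prop:hilbert}
Let the scheme be retentive. There are metric projections $T_i$ onto closed convex cones in $\ell^2$ and a unit vector $x_0$ such that $(x_n)$ does not converge in norm.
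\end{proposition}
\begin{proof}
Fix $\delta$ with $p_\delta(L)>\delta$ for all $L$, and put $\epsilon_j = 2^{-j-3}\delta^2$.

\emph{Step 1: choice of the indices.} We choose $0=L_1<L'_1 \le L_2<L'_2 \le \dots$ and $n_1<n_2<\dots$, in the order $L_1,L'_1,n_1,L_2,\dots$. Given $L_j$, take $L'_j$ such that $\cE_j = \cE_\delta(L_j,L'_j)$ satisfies
\begin{align}
\PP^*(\cE_j) > \max\set{\delta,\ p_\delta(L_j)-\epsilon_j}. \label{eq:saturate}
\end{align}
The choice of $n_j$ is described below. Given $n_j$, use Lemma~\ref{lem:count} to find $L_{j+1} \ge L'_j$, larger than every index in $\sft_{n_j}$, such that
\begin{align}
\sum_{i \ge L_{j+1}} \PP^*(\cG_\delta(L'_j,i)) \le \epsilon_j. \label{eq:tail}
\end{align}
We abbreviate ``$(L_j,L'_j,\delta)$-checkpoint'' to ``$j$-checkpoint''.

Suppose that $L'_m$ has been chosen. Let $\rho$ be the first time at which the path is at an $m$-checkpoint. For $1 \le j<m$, let $\rho_j$ be the first time from $\rho$ on at which it is at a $j$-checkpoint. These are stopping times, possibly infinite. Put
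\begin{align*}
\cH_m = \set{\rho_j<\infty \text{ and } I_{\rho_j}<L_{j+1} \text{ for all } 1 \le j<m}.
\end{align*}
We claim that $\PP^*(\cH_m)>\delta^2/2$.

Let $\cA = \set{\rho<\infty,\ I_\rho<L'_m}$. By the Markov property and \eqref{eq:saturate},
\begin{align*}
\PP^*(\cA) \ge \delta\,\PP^*(\rho<\infty) \ge \delta\,\PP^*(\cE_m) > \delta^2.
\end{align*}
Let $j<m$. Both $\cA$ and $\cE_j$ are contained in $\cE_\delta(L_j,L'_m)$, so \eqref{eq:saturate} gives $\PP^*(\cA \setminus \cE_j) \le \epsilon_j$. By \eqref{eq:tail}, the finite union $\cG_j$ of the events $\cG_\delta(L'_j,i)$ with $L_{j+1} \le i<L'_m$ has $\PP^*(\cG_j) \le \epsilon_j$.

Consider a path in $(\cA \cap \cE_j) \setminus \cG_j$. A time $k$ witnessing $\cE_j$ satisfies $I_k<L'_j \le L_m \le I_\rho$. Hence $k>\rho$, and so $\rho_j<\infty$. Moreover $I_{\rho_j} \le I_\rho<L'_m$, and since the path is not in $\cG_j$, it follows that $I_{\rho_j}<L_{j+1}$. Therefore $\PP^*(\cH_m) > \delta^2-2\sum_j\epsilon_j > \delta^2/2$, as claimed. We choose $n_m$ with $\PP_{\sft_{n_m}}(\cH_m) \ge \delta^2/2$.

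\emph{Step 2: the mappings.} Identify $\ell^2$ with $L^2(\R)$. For $j \ge 1$, let $h_j = 1+\frac12+\dots+\frac1j$, and let $e_j$ be the normalization of the function $\xi \mapsto \exp(-2(\xi-h_j)^2)$. Then $\inner{e_j}{e_l} = \exp(-(h_j-h_l)^2)$, and $e_j \to 0$ weakly. Let $K_j$ be the closed convex cone generated by $\set{e_l \mid l \ge j}$, and let $P_j$ be the metric projection onto $K_j$. With $\theta_j = \exp(-(j+1)^{-2})$, we have:
\begin{enumerate}[label=(\alph*)]
\item $\inner{y}{e_j} \ge 0$ for $y \in K_1$;
\item $\inner{P_ly}{e_j} \ge \inner{y}{e_j}$ for all $y$ and all $l \le j$;
\item $\inner{y}{e_{j+1}} \ge \theta_j\inner{y}{e_j}$ for $y \in K_j$.
\end{enumerate}
Here (a) and (c) are checked on the generators, and (b) holds because $y-P_ly$ lies in the polar cone of $K_l$. Put $x_0=e_1$ and $T_i=P_j$ for $L_j \le i<L_{j+1}$. The values of all terms lie in $K_1$.

\emph{Step 3: the lower bound.} Fix $m$ and work under $\PP_{\sft_{n_m}}$. Besides $\rho_1,\dots,\rho_{m-1}$, put $\rho_m=0$, and let $\rho_0$ be the time at which the path reaches $\sfx$. Let $\Omega_m$ be the set of all paths. For $j=m-1,\dots,0$, let $\Omega_j$ consist of those paths in $\Omega_{j+1}$ for which $\rho_{j+1} \le \rho_j<\infty$ and no call of index at least $L_{j+2}$ occurs at a time in $[\rho_{j+1},\rho_j)$. The event $\Omega_j$ is determined by the path up to time $\rho_j$.

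On $\cH_m$ we have $L_j \le I_{\rho_j}<L_{j+1}$ for $1 \le j<m$, and $I_0<L_{m+1}$ holds almost surely. As $(I_k)$ is nonincreasing, $\cH_m \subseteq \Omega_0$ almost surely.

Start the process $\inner{v(Y_k)}{e_{j+1}}$ at time $\rho_{j+1}$, and stop it at the first call of index at least $L_{j+2}$. By (a) and (b), it is a nonnegative supermartingale. Optional stopping gives, for $0 \le j<m$,
\begin{align*}
\EE\big[\inner{v(Y_{\rho_{j+1}})}{e_{j+1}};\ \Omega_{j+1}\big] \ge \EE\big[\inner{v(Y_{\rho_j})}{e_{j+1}};\ \Omega_j\big].
\end{align*}
For $j=0$ the right-hand side is the probability of $\Omega_0$. For $j \ge 1$ we have $v(Y_{\rho_j}) \in K_j$, so by (c) the right-hand side is at least $\theta_j\,\EE[\inner{v(Y_{\rho_j})}{e_j};\Omega_j]$. Chaining these inequalities, we obtain
\begin{align*}
\inner{x_{n_m}}{e_m} \ge \theta_1 \cdots \theta_{m-1}\,\PP_{\sft_{n_m}}(\cH_m) \ge \exp(-1)\,\frac{\delta^2}{2} \qquad\text{for all } m.
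\end{align*}
Since $(e_m)$ is weakly null, $(x_n)$ does not converge in norm.
\end{proof}

The two propositions together give our first main result.

\begin{theorem}\label{thm:incompatible}
Let $E$ be a normed plane that is not smooth. No scheme converges both in $E$ and in $\ell^2$. More precisely, for every scheme there are a set $C$ containing $0$, which is a triangle in $E$ or the unit ball of $\ell^2$, a nonexpansive $T : C \to C$ with $T0=0$, and $x_0 \in C$, such that $(x_n)$ does not converge in norm to a fixed point of $T$.
\end{theorem}
\begin{proof}
The scheme $(\sft'_n)$ of Lemma~\ref{lem:subst} is forgetful or retentive. Take the family $(T_i)$ provided for it by Proposition~\ref{prop:plane} or Proposition~\ref{prop:hilbert}. In the second case the $T_i$ fix $0$, so they preserve the unit ball. Let $T=\sum_i 2^{-i-1}T_i$. Then $(x'_n)$ does not converge to a fixed point of $T$, and $\norm{x_n-x'_n} \to 0$.
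\end{proof}

The plane $E$ with the norm $\abs{a}+\sqrt{a^2+b^2}$ is uniformly convex and not smooth. So no scheme converges in the uniformly convex space $E \oplus_2 \ell^2$. In particular, the convergence theorem of \cite{Che24} cannot be extended to all complete uniformly convex $W$-hyperbolic spaces, whichever scheme replaces \eqref{eq:tm}.

\medskip

We turn to the positive results. Until the end of the proof of Theorem~\ref{thm:reich}, $X$ is uniformly smooth with modulus $\tau$, the set $C \subseteq X$ is closed and convex with $\diam C \le 1$, and $u \in C$. The mapping $T : C \to C$ is a continuous \emph{pseudocontraction}, meaning that $\phi(Tx-Ty) \le \norm{x-y}$ when $\phi$ is the norming functional of $x-y \ne 0$. This includes all nonexpansive mappings. We write $r(x)=\norm{x-Tx}$.

For $y \in C$ and $t \in (0,1]$ there is a unique point $z=B_ty$ in $C$ with $z=ty+(1-t)Tz$. For nonexpansive $T$ this is the contraction principle; for the general case see \cite[Propositions~2.24 and~2.25]{KohSip21}. Clearly $r(B_ty) \le t$. Applying norming functionals to the defining equation shows that $B_t$ is nonexpansive, and that
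\begin{align}
\norm{B_ty-w} \le \phi(y-w)+\frac{r(w)}{t} \le \norm{y-w}+\frac{r(w)}{t} \label{eq:vi}
\end{align}
for $w \in C$, where $\phi$ is the norming functional of $B_ty-w$. (If $B_ty=w$, take $\phi=0$.)

Recall the constants $c,J,Q$ from \eqref{eq:constants}. For $\epsilon \in (0,1]$ define
\begin{align*}
s(\epsilon) &= \epsilon\,\tau(\epsilon/4), & \gamma(\epsilon) &= \epsilon\,s(\epsilon)/4, & m(\epsilon) &= \min\set{j \mid (1-c)^j \le \gamma(\epsilon)/2}, \\
\zeta(\epsilon) &= \frac{\gamma(\epsilon)}{6m(\epsilon)}, & R(\epsilon) &= \ceil{1/\gamma(\epsilon)}, & M(\epsilon) &= \big(2Q^{m(\epsilon)}\big)^{R(\epsilon)}.
\end{align*}
We omit the argument when it is $\epsilon$. The first lemma says that a good approximate fixed point gets closer to $B_tu$ when it is moved towards $u$.

\begin{lemma}\label{lem:descent}
Let $z=B_tu$, and let $y \in C$ satisfy $r(y) \le t\epsilon/4$ and $\norm{y-z} \ge \epsilon$. Then
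\begin{align*}
\norm{(1-s)y+su-z} \le \norm{y-z}-2\gamma.
\end{align*}
\end{lemma}
\begin{proof}
Put $x=z-y$ and $h=s(u-y)$, and let $\phi$ be the norming functional of $x$. By \eqref{eq:vi}, $\phi(u-y) \ge 3\epsilon/4$, so $\norm{x+h} \ge \norm{x}+3\epsilon s/4$. Since $\norm{h} \le s \le \tau(\epsilon/4)\norm{x}$, \eqref{eq:smooth} gives $\norm{x+h}+\norm{x-h} \le 2\norm{x}+\epsilon s/4$. Hence $\norm{x-h} \le \norm{x}-\epsilon s/2$.
\end{proof}

After this move the point need not be an approximate fixed point any more. The second lemma will be used to repair it, at the price of restricting the range of $t$.

\begin{lemma}\label{lem:repair}
Let $t_0,\dots,t_M \in (0,1]$ satisfy $t_{i+1} \le \zeta t_i$. Let $a$ and $\ell \ge 1$ be integers with $[a,a+Q\ell] \subseteq [0,M]$. Suppose that $y \in C$ satisfies $\norm{B_{t_i}y-y} \le D$ for all $i \in [a,a+Q\ell]$. Then there are a subinterval $[a',a'+\ell]$ and $y' \in C$ such that
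\begin{enumerate}
\item $\norm{y'-w} \le \norm{y-w}+\zeta$ for all $w \in C$ with $r(w) \le t_{a'}$;
\item $\norm{B_{t_i}y'-y'} \le (1-c)D+2\zeta$ for all $i \in [a',a'+\ell]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:vi}, for all $x,w \in C$ and $i<M$,
\begin{align}
r(w) \le t_{i+1} \quad\Longrightarrow\quad \norm{B_{t_i}x-w} \le \norm{x-w}+\zeta. \label{eq:fejer}
\end{align}
Put $z_j=B_{t_{a+3j\ell}}\,y$ for $0 \le j \le 2^J$. For $j<j'$, \eqref{eq:fejer} gives $\norm{z_j-z_{j'}} \le \norm{y-z_{j'}}+\zeta \le D+\zeta$. By Lemma~\ref{lem:geometry}(ii), there are $k<2^J$, a point $y' \in \co\set{z_0,\dots,z_k}$ and a convex combination $y''=\sum_{j>k}\alpha_jz_j$ with $\norm{y'-y''} \le c(D+\zeta)$.

Let $a'=a+(3k+1)\ell$. Then (i) follows from \eqref{eq:fejer} and convexity. For $i \in [a',a'+\ell]$ and $j>k$ we have $r(z_j) \le t_{i+1}$. Hence, by \eqref{eq:fejer} and Lemma~\ref{lem:geometry}(i),
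\begin{align*}
\norm{B_{t_i}y''-y''} \le \sum_{j>k}\alpha_j\norm{B_{t_i}y''-z_j} \le \sum_{j>k}\alpha_j\norm{y''-z_j}+\zeta \le (1-3c)(D+\zeta)+\zeta.
\end{align*}
Replacing $y''$ by $y'$ increases the left-hand side by at most $2c(D+\zeta)$, which proves (ii).
\end{proof}

Alternating the two lemmas gives a quantitative form of Reich's theorem.

\begin{theorem}\label{thm:reich}
Let $X$ be uniformly smooth with modulus $\tau$, let $C \subseteq X$ be closed and convex with $\diam C \le 1$, let $T : C \to C$ be a continuous pseudocontraction, and let $u \in C$.
\begin{enumerate}
\item If $\epsilon \in (0,1]$ and $t_0,\dots,t_M \in (0,1]$ satisfy $t_{i+1} \le \zeta t_i$, then there is $i<M$ such that $\norm{B_tu-B_{t'}u} \le 4\epsilon$ for all $t,t' \in [t_{i+1},t_i]$.
\item The sequence $(B_{1/(n+1)}u)$ has the rate of metastability $\mu(k,f)=g^{(M(\epsilon))}(0)$, where $\epsilon=\frac{1}{4(k+1)}$ and $g(n)=\max\set{f(n),\ceil{(n+1)/\zeta(\epsilon)}}$.
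\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $j=0,\dots,R$ we construct an integer interval $[a,b] \subseteq [0,M]$ of length $(2Q^m)^{R-j}$ and a point $y \in C$ such that
\begin{align}
\norm{y-B_tu} \le \max\set{1-j\gamma,\ 2\epsilon} \quad\text{for all } t \in [t_b,t_a]. \label{eq:invariant}
\end{align}
The case $j=R$ proves (i). For $j=0$ take $[0,M]$ and $y=u$.

Suppose that \eqref{eq:invariant} holds for some $j<R$, and write $b-a=2\ell Q^m$. Apply Lemma~\ref{lem:repair} $m$ times, starting from $y$ and $D=1$. We obtain $[a',a'+2\ell] \subseteq [a,b]$ and $y' \in C$ such that
\begin{align*}
\norm{y'-w} \le \norm{y-w}+m\zeta \quad\text{whenever } r(w) \le t_{a'},
\end{align*}
and such that $\widetilde y=B_{t_{a'+2\ell}}\,y'$ satisfies $\norm{\widetilde y-y'} \le (1-c)^m+2m\zeta$. The new interval is $[a',a'+\ell]$, and the new point is $y^+=(1-s)\widetilde y+su$.

Let $t \in [t_{a'+\ell},t_{a'}]$ and $z=B_tu$. Since $r(z) \le t_{a'}$,
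\begin{align*}
\norm{\widetilde y-z} \le \norm{y-z}+(1-c)^m+3m\zeta \le \norm{y-z}+\gamma.
\end{align*}
Also $r(\widetilde y) \le \zeta t \le t\epsilon/4$. If $\norm{\widetilde y-z} \ge \epsilon$, Lemma~\ref{lem:descent} gives $\norm{y^+-z} \le \norm{y-z}-\gamma$. Otherwise $\norm{y^+-z} \le \epsilon+s \le 2\epsilon$. So \eqref{eq:invariant} holds for $j+1$.

(ii) Apply (i) with $t_i=1/(g^{(i)}(0)+1)$, and take $N=g^{(i)}(0)$ for the resulting $i$.
\end{proof}

One may take $\tau$ with rational values, and then the rate in (ii) is primitive recursive in $\tau$ and $f$. We now transfer it to the Tikhonov-Mann iteration. The comparison with the curve $t \mapsto B_tu$ is the strategy of \cite{ShiTak97}, first made quantitative in \cite{KohLeu12}.

\begin{theorem}\label{thm:tm}
Let $X$ be uniformly smooth with modulus $\tau$, and let $C \subseteq X$ be closed and convex with $\diam C \le 1$. Let $T_n : C \to C$ be nonexpansive, and let $G \ge 1$ be an integer such that
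\begin{align}
\norm{x-T_nx} \le G\norm{x-T_0x} \quad\text{for all } x \in C \text{ and } n \in \N. \label{eq:dominated}
\end{align}
Let $(x_n)$ be given by \eqref{eq:tm} with $x_0,u \in C$. Suppose that $\sum(1-\beta_n)$ diverges with rate $\sigma$, that $\beta_n \to 1$ with rate $\eta$, and that $(x_n)$ is $T_0$-asymptotically regular with rate $\Phi$. Then
\begin{align*}
\mu(k,f) = \max\set{\nu'\big(g^{(i)}(0)\big) \mid i<M(\epsilon')}
\end{align*}
is a rate of metastability for $(x_n)$, where $\epsilon=\frac{1}{8(k+1)}$, $\epsilon'=\gamma(\epsilon)/8$ and
\begin{align*}
\nu(j) &= \max\set{\Phi(32(k+1)(j+1)),\ \eta(\ceil{1/s(\epsilon)})}, \\
\nu'(j) &= \sigma(\nu(j)+32(k+1))+1, \\
g(j) &= \max\set{\ceil{(j+1)/\zeta(\epsilon')},\ 8G(k+1)f(\nu'(j))}.
\end{align*}
Moreover, $\norm{x_n-T_0x_n} \le \frac{1}{k+1}$ on the interval $[N,f(N)]$ that is obtained.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reich}(i) to $T=T_0$, $\epsilon'$ and $t_i=1/(g^{(i)}(0)+1)$. We get $i<M(\epsilon')$ such that $z=B_{t_i}u$ and $z'=B_{t_{i+1}}u$ satisfy $\norm{z-z'} \le \gamma/2$. Put
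\begin{align*}
j=g^{(i)}(0), \qquad N=\nu'(j), \qquad \omega=Gt_{i+1}, \qquad \alpha_n=1-\beta_n, \qquad d_n=\norm{x_n-z'}.
\end{align*}
Then $f(N)\omega \le \epsilon$. By \eqref{eq:dominated}, $\norm{z'-T_nz'} \le \omega$, and so $d_{n+1} \le \norm{u_n-z'}+\omega$.

Let $n \ge \nu(j)$, so that $r(x_n) \le t_i\epsilon/4$ and $\alpha_n \le s$. If $d_n<2\epsilon$, then $\norm{u_n-z'} \le 3\epsilon$. If $d_n \ge 2\epsilon$, then $\norm{x_n-z} \ge \epsilon$, and Lemma~\ref{lem:descent} gives
\begin{align*}
\norm{(1-s)x_n+su-z'} \le d_n-2\gamma+2\norm{z-z'} \le d_n-\gamma.
\end{align*}
By convexity, $\norm{u_n-z'} \le d_n-\alpha_n\gamma/s = d_n-\alpha_n\epsilon/4$. In both cases,
\begin{align*}
d_{n+1} \le \max\set{d_n-\alpha_n\epsilon/4,\ 3\epsilon}+\omega.
\end{align*}
By induction, for $n \ge \nu(j)$,
\begin{align*}
d_n \le \max\Big\{1-\frac{\epsilon}{4}\sum_{l=\nu(j)}^{n-1}\alpha_l,\ 3\epsilon\Big\}+n\omega.
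\end{align*}
Since $\alpha_l \le 1$, the definition of $\nu'$ gives $N>\nu(j)$ and $\sum_{l=\nu(j)}^{N-1}\alpha_l \ge 4/\epsilon$. Hence $d_n \le 4\epsilon$ and $r(x_n) \le \epsilon$ for all $n \in [N,f(N)]$. The triangle inequality completes the proof.
\end{proof}

The families of \cite{Che24} satisfy $\norm{T_nx-T_0x} \le \frac{\abs{\gamma_n-\gamma_0}}{\gamma_0}\norm{x-T_0x}$ for a sequence of positive step sizes $\gamma_n$. If this sequence is bounded, then \eqref{eq:dominated} holds, and under the hypotheses of \cite[Theorem~3.3]{Che24} that theorem supplies $\Phi$. So Theorem~\ref{thm:tm} is the counterpart of Cheval's result for uniformly smooth spaces. We can now prove the classification.

\begin{theorem}\label{thm:single}
For a real Banach space $X$, the following are equivalent.
\begin{enumerate}
\item Some scheme is uniformly metastable in $X$.
\item Some scheme converges in every Banach space that is finitely representable in $X$.
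\item Iteration \eqref{eq:tm} with $u=x_0$ and $\lambda_n=\frac12$ is uniformly metastable in $X$, either for $\beta_n=1$ or for $\beta_n=1-\frac{1}{n+2}$.
\item $X$ is finite-dimensional or uniformly smooth.
\end{enumerate}
\end{theorem}
\begin{proof}
(iv)$\Rightarrow$(iii). If $X$ is uniformly smooth, combine Theorem~\ref{thm:tm}, for $G=1$, with Proposition~\ref{prop:ar}(ii).

If $X$ has finite dimension $d$, take $\beta_n=1$. We use the standard argument for Fej\'er monotone sequences \cite{KLN18}. Given $k$ and $f$, put
\begin{align*}
\epsilon=\frac{1}{4(k+1)}, \qquad n_0=\frac{4}{\epsilon^2}, \qquad n_{j+1}=\frac{4(n_j+f(n_j))^2}{\epsilon^2}.
\end{align*}
By Proposition~\ref{prop:ar}(i), $r(x_n) \le \epsilon$ for $n \ge n_0$, and $f(n_j)\,r(x_{n_l}) \le \epsilon$ for $j<l$. By comparing volumes, there are $j<l \le (1+2/\epsilon)^d$ with $\norm{x_{n_j}-x_{n_l}} \le \epsilon$. Since $\norm{x_{n+1}-w} \le \norm{x_n-w}+r(w)$ for all $w \in C$, we get $\norm{x_n-x_{n_l}} \le 2\epsilon$ for all $n \in [n_j,f(n_j)]$. So $N=n_j$ is as required, and it is bounded in terms of $d$, $k$ and $f$.

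(iii)$\Rightarrow$(i) is trivial.

(iv)$\Rightarrow$(ii). Finite dimension and uniform smoothness each pass to finitely representable spaces. So the scheme just used for $X$ converges in all of these spaces.

It remains to show that (i) and (ii) fail when $X$ is infinite-dimensional and not uniformly smooth. In that case there are $\epsilon_0>0$, unit vectors $y_n,w_n$ and positive numbers $\alpha_n \to 0$ such that
\begin{align*}
\norm{y_n+\alpha w_n}+\norm{y_n-\alpha w_n} \ge 2+\epsilon_0\alpha
\end{align*}
for $\alpha=\alpha_n$, and hence, by convexity, for all $\alpha \ge \alpha_n$. A subsequence of the seminorms $(a,b) \mapsto \norm{aw_n+by_n}$ converges uniformly on bounded sets. The limit equals $1$ at $(0,1)$ and is not differentiable there. It is therefore not the absolute value of a linear functional, so it is a norm. We have found a nonsmooth plane $E$ that is finitely representable in $X$. By Dvoretzky's theorem $\ell^2$ is finitely representable in $X$ too, so (ii) fails by Theorem~\ref{thm:incompatible}.

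Suppose now that $(\sft_n)$ is uniformly metastable in $X$ with rate $\mu$. Let $C$, $T$ and $x_0$ be given by Theorem~\ref{thm:incompatible}, rescaled so that $\diam C \le \frac12$. Let $Y$ be the ambient space, $E$ or $\ell^2$. Since $(x_n)$ does not converge to a fixed point, there are $k$ and $f$ such that every interval $[N,f(N)]$ contains $n,n'$ with
\begin{align}
\max\set{\norm{x_n-x_{n'}},\ \norm{x_n-Tx_n}} > \frac{1}{k+1}. \label{eq:bad}
\end{align}
Put $n^*=\max\set{f(N) \mid N \le \mu(k,f)}$.

If $Y=\ell^2$, let $Y_0$ be the span of the values of all subterms of $\sfT_0\sft_n$ for $n \le n^*$, and let $P$ be the orthogonal projection onto $Y_0$. Replacing $Y$, $C$, $T$ by $Y_0$, $C \cap Y_0$, $PT$ does not change $x_n$ or $Tx_n$ for $n \le n^*$. So in both cases we may assume that $Y$ is finite-dimensional.

For $\alpha \in (0,1)$, choose a linear $U : Y \to X$ with $\norm{y} \le \norm{Uy} \le (1+\alpha)\norm{y}$, and put $T^\alpha=(1+\alpha)^{-1}T$. The set $UC$ is closed and convex, of diameter at most $1$. The mapping $UT^\alpha U^{-1}$ is a nonexpansive self-mapping of $UC$ that fixes $0$. From $Ux_0$ it generates the sequence $(Ux_n^\alpha)$, where $(x_n^\alpha)$ is generated by $T^\alpha$ from $x_0$. For each $n$, we have $x_n^\alpha \to x_n$ and $T^\alpha x_n^\alpha \to Tx_n$ as $\alpha \to 0$. Hence, for small $\alpha$, the strict inequalities \eqref{eq:bad} persist in $X$ for all $N \le \mu(k,f)$. This contradicts the choice of $\mu$.
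\end{proof}

Finally, we obtain the classification for countable families on which nothing is assumed beyond a common fixed point.

\begin{theorem}\label{thm:families}
A real Banach space $X$ admits a scheme that is uniformly metastable for families if and only if $X$ is uniformly convex and is either finite-dimensional or uniformly smooth.
\end{theorem}
\begin{proof}
Suppose that such a scheme exists, with rate $\mu$. By Theorem~\ref{thm:single}, it suffices to show that $X$ is uniformly convex. If it is not, there is $\epsilon>0$ such that for every $\alpha \in (0,1)$ we can find unit vectors $y_0,y_1$ and a functional $\phi$ of norm one with
\begin{align*}
\norm{y_0-y_1} \ge \epsilon, \qquad \phi(y_0) \ge 1-\alpha, \qquad \phi(y_1) \ge 1-\alpha.
\end{align*}
On the ball of radius $\frac12$ about $0$, put $T_0x=\phi(x)y_0$ and $T_ix=\phi(x)y_1$ for $i \ge 1$. Start from $x_0=y_0/2$. By induction, $\phi(v(\sfs)) \ge \frac12(1-\alpha)^{h+1}$ if the calls in $\sfs$ are nested to depth $h$.

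Fix $k \ge 1$ with $\frac{2}{k+1}<\frac{\epsilon}{4}$. If $\alpha$ is small enough, then $\phi(x_n) \ge \frac14$, and hence $\norm{T_0x_n-T_1x_n} \ge \epsilon/4$, for all $n \le \mu(k,\mathrm{id})$. But for one such $n$, both $T_0x_n$ and $T_1x_n$ lie within $\frac{1}{k+1}$ of $x_n$. This is a contradiction.

Conversely, let $X$ be uniformly convex with modulus of convexity $\delta_X$, and let $(\sft_n)$ be a uniformly metastable scheme given by Theorem~\ref{thm:single}, with rate $\mu$. We show that the scheme $(\sft'_n)$ of Lemma~\ref{lem:subst} is uniformly metastable for families. Let $\diam C \le 1$, let $p$ be a common fixed point of $(T_i)$, and let $T=\sum_i 2^{-i-1}T_i$.

If $\norm{x-T_ix} \ge \epsilon$, then $\epsilon/2 \le \norm{x-p} \le 1$, and so
\begin{align*}
\norm{\tfrac12(x+T_ix)-p} \le \norm{x-p}-\tfrac{\epsilon}{2}\delta_X(\epsilon).
\end{align*}
For the other indices the left-hand side is at most $\norm{x-p}$. Averaging over the indices gives
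\begin{align*}
\norm{x-p}-\tfrac12\norm{x-Tx} \le \norm{\tfrac12(x+Tx)-p} \le \norm{x-p}-2^{-i-2}\epsilon\,\delta_X(\epsilon).
\end{align*}
Consequently,
\begin{align}
\norm{x-Tx}<2^{-i-1}\epsilon\,\delta_X(\epsilon) \quad\Longrightarrow\quad \norm{x-T_ix}<\epsilon. \label{eq:bruck}
\end{align}

Given $k$ and $f$, put $\epsilon=\frac{1}{k+1}$ and choose $k'$ with $\frac{3}{k'+1}<2^{-k-1}\epsilon\,\delta_X(\epsilon)$. Put $f'(n)=f(\max\set{n,k'})$. Let $N \le \mu(k',f')$ be given by the uniform metastability of $(\sft_n)$, applied to $T$, and put $N'=\max\set{N,k'}$. Then $[N',f(N')] \subseteq [N,f'(N)]$, and $\norm{x'_n-x_n} \le \frac{1}{k'+1}$ for $n \ge N'$.

Hence, for $n,n' \in [N',f(N')]$, both $\norm{x'_n-x'_{n'}}$ and $\norm{x'_n-Tx'_n}$ are at most $\frac{3}{k'+1}$, which is less than $\epsilon$. By \eqref{eq:bruck}, $\norm{x'_n-T_ix'_n}<\epsilon$ for all $i \le k$. Thus $\mu'(k,f)=\max\set{k',\mu(k',f')}$ is the required rate.
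\end{proof}

\begin{thebibliography}{99}

\bibitem{BaiBru96} J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, 51--81. Dekker, 1996.

\bibitem{BauTun26} H. H. Bauschke and T. T. Tung. Ces\`aro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

\bibitem{BotMei21} R. I. Bo\c{t} and D. Meier. A strongly convergent Krasnosel'ski\u{\i}--Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. \emph{J. Comput. Appl. Math.}, 395:113589, 2021.

\bibitem{Bru73} R. E. Bruck. Properties of fixed-point sets of nonexpansive mappings in Banach spaces. \emph{Trans. Amer. Math. Soc.}, 179:251--262, 1973.

\bibitem{Che23} H. Cheval. Rates of asymptotic regularity of the Tikhonov-Mann iteration for families of mappings. arXiv preprint, 2023.

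\bibitem{Che24} H. Cheval. Quantitative metastability of the Tikhonov-Mann iteration for countable families of mappings. arXiv preprint, 2024.

\bibitem{CheLeu22} H. Cheval and L. Leu\c{s}tean. Quadratic rates of asymptotic regularity for the Tikhonov-Mann iteration. \emph{Optim. Methods Softw.}, 37:2225--2240, 2022.

\bibitem{CSV14} R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199:757--772, 2014.

\bibitem{DumLeu26} N. Dumitru and L. Leu\c{s}tean. Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798, 2026.

\bibitem{Dvo61} A. Dvoretzky. Some results on convex bodies and Banach spaces. In \emph{Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960)}, 123--160, 1961.

\bibitem{GenLin75} A. Genel and J. Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.

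\bibitem{Hun04} H. S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{Ish76} S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. \emph{Proc. Amer. Math. Soc.}, 59:65--71, 1976.

\bibitem{Jam72} R. C. James. Some self-dual properties of normed linear spaces. In \emph{Symposium on Infinite-Dimensional Topology}, Ann. of Math. Studies 69, 159--175, 1972.

\bibitem{KohNey81} E. Kohlberg and A. Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. \emph{Israel J. Math.}, 38:269--275, 1981.

\bibitem{Koh05} U. Kohlenbach. Some logical metatheorems with applications in functional analysis. \emph{Trans. Amer. Math. Soc.}, 357:89--128, 2005.

\bibitem{KohLeu12} U. Kohlenbach and L. Leu\c{s}tean. On the computational content of convergence proofs via Banach limits. \emph{Philos. Trans. Roy. Soc. A}, 370:3449--3463, 2012.

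\bibitem{KLN18} U. Kohlenbach, L. Leu\c{s}tean and A. Nicolae. Quantitative results on Fej\'er monotone sequences. \emph{Commun. Contemp. Math.}, 20, 2018.

\bibitem{KohSip21} U. Kohlenbach and A. Sipo\c{s}. The finitary content of sunny nonexpansive retractions. \emph{Commun. Contemp. Math.}, 23, 2021. Numbering as in arXiv:1812.04940.

\bibitem{LeuPin23} L. Leu\c{s}tean and P. Pinto. Rates of asymptotic regularity for the alternating Halpern-Mann iteration. arXiv:2206.02226.

\bibitem{Rei80} S. Reich. Strong convergence theorems for resolvents of accretive operators in Banach spaces. \emph{J. Math. Anal. Appl.}, 75:287--292, 1980.

\bibitem{ShiTak97} N. Shioji and W. Takahashi. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. \emph{Proc. Amer. Math. Soc.}, 125:3641--3645, 1997.

\bibitem{Sip24} A. Sipo\c{s}. On quantitative metastability for accretive operators. \emph{Z. Anal. Anwend.}, 43:417--433, 2024.

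\bibitem{Tao07} T. Tao. Soft analysis, hard analysis, and the finite convergence principle. In \emph{Structure and Randomness}. Amer. Math. Soc., 2008.

\bibitem{Tur82} B. Turett. A dual view of a theorem of Baillon. In \emph{Nonlinear Analysis and Applications}, 279--286. Dekker, 1982.

\end{thebibliography}

\end{document}
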